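\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\pp}{\mathsf{p}}

\title{A Data-Rate Theorem for String Stability of Event-Triggered\\ Vehicle Platoons under Stochastic Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much communication a vehicle platoon needs for its expected $\Ltwo$ gain to be bounded uniformly in its length. Each follower has a fixed linear radar feedback loop and a feedforward term computed from the packets it receives. Packets have variable length, are acknowledged, and suffer bounded i.i.d.\ delays. We prove that the infimum of the payload rates per link that allow string stability is $\max\{H-C,0\}$. Here $H=\frac1{2\pi}\int\log_2^+|G(\jj\omega)|\,d\omega$, where $G$ is the vehicle-to-vehicle transfer function without communication, and $C$ is the timing capacity of the delay distribution. Below this rate, disturbances grow exponentially along the string under every triggering and coding rule, and we find the optimal growth factor. Above it, if the leader is the only source of disturbances and measurements are exact, a local protocol gives gain at most one from the leader to all but finitely many followers, for every delay realization. With disturbances and measurement noise at all vehicles, any payload rate above $H$, averaged over the links, still suffices.
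\end{abstract}

\section{Introduction}

In a platoon led by a human driver, the leader's maneuvers must not be amplified as they pass through the automated followers. At short time gaps, radar feedback alone often fails to provide this property, known as string stability. Cooperative adaptive cruise control (CACC) restores it with a feedforward signal sent over a vehicle-to-vehicle (V2V) link \citep{Ploeg2014}. Event-triggered CACC aims to use that link as little as possible \citep{Dolk2017}.

Random network effects have been analyzed for delays \citep{Qin2017}, packet losses \citep{Acciani2019,Maass2024} and additive noise \citep{Vargas2024}. Our starting point is \citet{Aguilera2026}, who study event-triggered CACC with i.i.d.\ delays. They propose a sufficient condition involving the whole delay distribution, and their simulations show that distributions with equal support can behave differently. These works treat given transmission schemes that carry real numbers. They leave open how much communication string stability requires, and which feature of the delay distribution decides it. Known fundamental limitations for strings concern the spacing policy and the information topology \citep{Seiler2004,Middleton2010,Farnam2018} and do not give a bit rate.

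For a single unstable plant, the corresponding question is answered by the data-rate theorem: the rate must exceed the sum of the logarithms of the unstable eigenvalues \citep{Tatikonda2004,Nair2004}. Event times also carry information \citep{Khojasteh2017}. The closest result to ours is that of \citet{Khojasteh2018}, who stabilize a scalar plant in probability over the timing channel of \citet{Anantharam1996}. They prove necessity of a capacity condition for i.i.d.\ waiting times, and sufficiency for exponential delays. None of these theorems constrains a platoon, since a platoon of any finite length is internally stable with no communication at all.

In this paper, we prove a data-rate theorem for instability along the string, for CACC with a fixed feedback loop and acknowledged links with bounded i.i.d.\ delays. To our knowledge it is the first such theorem. The unstable eigenvalues are replaced by the frequencies that radar feedback amplifies. The delay distribution enters only through its timing capacity. The lower bound holds for all triggering and coding rules. The matching protocol assumes exact measurements, and it is non-amplifying over groups of vehicles rather than over each pair. A second protocol tolerates noise but does not use timing information.

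\emph{Notation:} Logarithms are in base $2$, $x^+:=\max\{x,0\}$ and $\log^+x:=(\log x)^+$. The norms of $\Ltwo[0,T]$ and $\Ltwo[0,\infty)$ are $\|\cdot\|_T$ and $\|\cdot\|$. We write $\|\cdot\|_\infty$ for the $\mathcal H_\infty$ norm, and $|\cdot|$ for the Euclidean norm or Lebesgue measure. Transfer functions act on signals from zero initial conditions. Mutual information, relative entropy and differential entropy are $I$, $\KL$ and $\mathsf h$.

\section{Problem setting}

\subsection{CACC closed-loop platoon model}

We use the vehicle model and controller of \citet{Aguilera2026}. In deviations from steady cruising, and with zero initial conditions, vehicle $i\ge0$ obeys
\[
\dot q_i=v_i,\qquad \dot v_i=-\alpha v_i+a_i,\qquad \tau_d\dot a_i=-a_i+u_i,\qquad h\dot u_i=-u_i+\chi_i .
\]
The leader's input $\chi_0$ is locally square integrable. Follower $i\ge1$ applies
\[
\chi_i=k_pe_i+k_d\dot e_i+f_i,\qquad e_i:=q_{i-1}-q_i-hv_i ,
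\]
where $e_i$ is the spacing error and $f_i$ is the feedforward signal obtained from link $i$, which connects vehicle $i-1$ to vehicle $i$. We assume $\alpha\ge0$, $h,\tau_d,k_p>0$ and $k_d>k_p\tau_d$. Define
\begin{gather*}
P:=s(s+\alpha)(\tau_ds+1),\qquad \Delta:=P+k_ds+k_p,\\
\Gamma:=\frac1{1+hs},\qquad \Lambda:=1-\Gamma,\qquad S:=\frac P\Delta,\qquad G:=\Gamma(1-S).
\end{gather*}
Then $\Delta$ is Hurwitz, and
\begin{equation}\label{eq:string}
\chi_i=G\chi_{i-1}+Sf_i,\qquad e_i=\Delta^{-1}(\Gamma\chi_{i-1}-f_i).
\end{equation}
The function $G$ is stable and minimum phase, with order four and relative degree three. Without communication, $\chi_i=G^i\chi_0$. With perfect communication, $f_i=u_{i-1}$, so $\chi_i=\Gamma^i\chi_0$ and $e_i=0$.

\subsection{Network layer}

Each link has at most one packet in flight, and receptions are acknowledged instantly. After reception $k-1$, or after time $0$ if $k=1$, the sender on link $i$ waits for a time $W_{i,k}\in[\tau_m,\tau_s]$ and transmits. The packet arrives $V_{i,k}$ seconds later. The constants $0<\tau_m\le\tau_s<\infty$ play the roles of the minimum inter-event time and the maximum allowable transmission interval, both counted here from the last reception. All vehicles share a clock.

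\begin{assumption}\label{ass:delay}
The delays $V_{i,k}$ are i.i.d.\ with law $\mu$ on $[0,\bar v]$, where $\bar v<\infty$. They are independent of $\chi_0$.
\end{assumption}

The bound $\bar v$ may be arbitrarily large. A \emph{protocol} specifies the waiting times, the payloads and the signals $f_i$.

\begin{assumption}\label{ass:protocol}
All rules of the protocol are measurable, and:
\begin{enumerate}
\item[(a)] For each $N$, list the packets of links $1,\dots,N$ in order of transmission, breaking ties by link index. The link, transmission time and payload of each packet are functions of $\chi_0$ and of the delays of the earlier packets in the list.
\item[(b)] Each payload belongs to a prefix-free set of binary words determined by the earlier receptions on its link. This set may consist of the empty word alone.
\item[(c)] The signal $f_i$ is locally square integrable, and $f_i(t)$ is a function of $t$ and of the reception times and payloads on link $i$ up to time $t$.
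\end{enumerate}
\end{assumption}

Item (a) covers static and dynamic triggering rules, and even senders that know the leader's future. Item (c) covers the zero-order hold and every model-based hold. A protocol is \emph{local} if the sender on link $i$ uses only the past of its own signal $\chi_{i-1}$ and its acknowledgments.

Let $L_i(T)$ be the number of payload bits sent on link $i$ by time $T$. Link $i$ has \emph{payload rate} at most $R$ if $\limsup_{T\to\infty}\E L_i(T)/T\le R$ for every bounded $\chi_0$. The protocol has \emph{average payload rate} at most $R$ if
\[
\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\E L_i(T)\le R\qquad\text{for every $N$ and every bounded $\chi_0$.}
\]

\section{Information rates of the platoon and the link}

Two quantities, both in bits per second, will be compared. For a rational row vector $\Phi$ and $\lambda>0$, let
\begin{equation}\label{eq:H}
H_\lambda(\Phi):=\frac1{2\pi}\int_{\R}\log^+\frac{|\Phi(\jj\omega)|}{\lambda}\,d\omega .
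\end{equation}
We write $H_\lambda:=H_\lambda(G)$ and $\Omega_\lambda:=\{\omega\in\R:|G(\jj\omega)|>\lambda\}$, and call $H:=H_1$ the \emph{string entropy}. It vanishes exactly when $\|G\|_\infty\le1$.

To interpret $H$, regard \eqref{eq:string} as a system in which the vehicle index plays the role of time. On a long interval of length $T$, a frequency band of width $d\omega$ has about $T\,d\omega/2\pi$ degrees of freedom. Each vehicle stretches them by $|G(\jj\omega)|$. Thus $HT$ is the logarithm of the volume expansion per vehicle. Related ideas are $\varepsilon$-entropy per unit time \citep{Kolmogorov1959} and Lyapunov analysis in the spatial direction \citep{Lepri1996}.

The \emph{timing capacity} of a link is
\begin{equation}\label{eq:C}
C:=\sup_W\frac{I(W;W+V)}{\E W+\E V}\in[0,\infty],
\end{equation}
where $V\sim\mu$, and $W$ is independent of $V$ and takes finitely many values in $[\tau_m,\tau_s]$. This is the formula of \citet{Anantharam1996} with restricted waiting times. If $\tau_m=\tau_s$, the sender has no choice of event times and $C=0$.

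\section{Main Results}

\subsection{String stability notion}

\begin{definition}[Expected $\Ltwo$ string stability]\label{def:ss}
For a given protocol, let $\theta_N\in[0,\infty]$ be the least constant such that
\[
\E\|\chi_N\|_T^2\le\theta_N^2\|\chi_0\|_T^2\qquad\text{for all $T>0$ and all bounded $\chi_0$.}
\]
The platoon is expected $\Ltwo$ string stable if $\sup_N\theta_N<\infty$. Its \emph{growth factor} is $\max\{1,\limsup_N\theta_N^{1/N}\}$.
\end{definition}

This is a length-uniform notion in the spirit of \citet{Ploeg2014} and \citet{Maass2024}. The pairwise notion of \citet{Aguilera2026} is stronger, since it gives $\theta_N\le1$ by successive conditioning. Our lower bound therefore applies to both.

\subsection{Critical rate and main theorem}

\begin{theorem}[Data-rate theorem for string stability]\label{thm:main}
Consider \eqref{eq:string} under Assumptions~\ref{ass:delay} and~\ref{ass:protocol}. The infimum of the payload rates that allow expected $\Ltwo$ string stability is
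\begin{equation}\label{eq:Rstar}
R^\star=(H-C)^+ ,
\end{equation}
whether the rate is imposed on every link or on average. More precisely:
\begin{enumerate}
\item[(i)] For each $\lambda\ge1$ with $H_\lambda>0$ there is $c_\lambda>0$, depending only on $G$ and $\lambda$, such that every protocol with average payload rate at most $R$ satisfies
\begin{equation}\label{eq:lower}
\theta_N\ge c_\lambda\,\lambda^N\,2^{\,2\pi N(H_\lambda-R-C)/|\Omega_\lambda|}\qquad\text{for all }N.
\end{equation}
In particular, $\theta_N$ grows exponentially if $R<R^\star$.
\item[(ii)] For every $R>R^\star$ and $\varepsilon>0$ there are an integer $m$, a constant $\theta$ and a local protocol with payload rate at most $R$ on every link, such that for every $\chi_0$, every $T$ and every realization of the delays,
\begin{align}
&\|\chi_i\|_T+\|e_i\|_T\le\theta\|\chi_0\|_T &&(i\ge1),\label{eq:all}\\
&\|\chi_i\|_T\le\|\chi_0\|_T,\qquad \|\chi_i-\Gamma^i\chi_0\|_T+\|e_i\|_T\le\varepsilon\|\chi_0\|_T &&(i\ge m).\label{eq:far}
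\end{align}
\item[(iii)] Repeating the first $m$ links of this protocol along the string preserves the rate and \eqref{eq:all}, and gives $\|\chi_{jm}\|_T\le\|\chi_{(j-1)m}\|_T$ for all $j\ge1$.
\end{enumerate}
\end{theorem}
\emph{Proof.} See Appendices~\ref{app:lower} and~\ref{app:upper}.\hfill$\blacksquare$

\medskip
The threshold separates two very different behaviors. Below it, even the expected energy grows exponentially along the string. Above it, all but finitely many followers behave within $\varepsilon$ as they would under perfect communication, on every sample path. Since $R^\star\le H$ for every bounded delay law, there is no maximum allowable delay for this notion of string stability. The most that event timing can save is exactly $\min\{C,H\}$ bits per second per link.

The theorem also determines how much can be done with insufficient rate.

\begin{corollary}[Optimal growth factor]\label{cor:growth}
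Under Assumptions~\ref{ass:delay} and~\ref{ass:protocol}, let $R>0$. The infimum of the growth factor over protocols with average payload rate at most $R$ is
\[
\lambda^\star:=\min\{\lambda\ge1:H_\lambda\le R+C\}.
\]
The infimum is the same over local protocols with payload rate at most $R$ on every link.
\end{corollary}
\emph{Proof.} See Appendix~\ref{app:rest}.\hfill$\blacksquare$

\subsection{Disturbances and measurement noise}

In Theorem~\ref{thm:main}(ii), a sender recovers upstream signals by inverting a power of $G$ exactly. The next result shows that the rate $H$ does not rely on this idealization. Replace the first equation in \eqref{eq:string} by
\begin{equation}\label{eq:noisy}
\chi_i=G\chi_{i-1}+Sf_i+d_i ,
\end{equation}
where $d_i$ represents, for instance, the effect of radar errors. Suppose that the sender on link $i$ measures only $\chi_{i-1}+\tilde d_i$. Both $d_i$ and $\tilde d_i$ are unknown and locally square integrable. Payload rates now refer to bounded $\chi_0$, $d_i$ and $\tilde d_i$.

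\begin{theorem}[Robust sufficiency]\label{thm:robust}
Consider \eqref{eq:noisy} under Assumption~\ref{ass:delay}. For every $R>H$ there are $m$, $\theta$ and a protocol that uses only these noisy local measurements and the acknowledgments, with the following properties. Only links $m,2m,\dots$ carry payload, each at rate at most $mR$, so the average payload rate is at most $R$. For all signals, all $i$ and $T$, and every realization of the delays,
\begin{equation}\label{eq:iss}
\|\chi_i\|_T\le\theta\Bigl(\|\chi_0\|_T+\sum_{j=1}^i\bigl(\|d_j\|_T+\|\tilde d_j\|_T\bigr)\Bigr).
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:rest}.\hfill$\blacksquare$

\medskip
By Theorem~\ref{thm:main}(i), the bound $H$ is sharp when $\tau_m=\tau_s$. When $C>0$, we know only that the critical average rate with noise lies in $[(H-C)^+,H]$.

\begin{remark}[Scope]
The threshold belongs to the CACC architecture, in which the radar loop is fixed and $f_i$ is computed from packets. Redesigning the radar loop changes $G$ and hence $H$. The constants $m$ and $\theta$ may be very large, and we do not claim gain one for each pair of vehicles. The sufficiency results constrain the long-run rate, but not the size of a single packet; compare the obstruction to finite-gain stabilization with finite alphabets in \citet{Martins2006}. Nothing is claimed about string stability at $R=R^\star$.
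\end{remark}

\section{Numerical Examples}

We evaluate \eqref{eq:Rstar} for the parameters of \citet{Aguilera2026}: $h=0.6$\,s, $\tau_d=0.1$\,s, $k_p=0.2$, $k_d=0.7$, $\alpha=0.1$, $\tau_m=0.01$\,s and $\tau_s=0.2$\,s. The values below come from the formulas, not from simulations. With $x=\omega^2$,
\[
|G(\jj\omega)|^2=\frac{0.04+0.49x}{(1+0.36x)(0.04+0.236x+0.8601x^2+0.01x^3)} .
\]
This exceeds one for $0<|\omega|<0.485$\,rad/s, and quadrature gives $H\approx0.0113$\,bit/s.

\subsection{The uniform distribution}

Let $\mu=\mathcal U[0,\bar v]$ with $\bar v\ge a:=\tau_s-\tau_m$. Then
\begin{equation}\label{eq:unif}
\frac{2a}{\bar v(\tau_m+\tau_s+\bar v)}\le C\le\frac{2a}{\bar v(2\tau_m+\bar v)} .
\end{equation}
For the lower bound, take $W$ equal to $\tau_m$ or $\tau_s$ with equal probability. This gives an erasure channel with $I=a/\bar v$. For the upper bound, let $q$ be the resulting law of $W+V$. For every $w\in[\tau_m,\tau_s]$, the law of $w+V$ has relative entropy $a/\bar v$ with respect to $q$. Hence $I\le a/\bar v$ for every input law.

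\subsection{Comparing different distributions}

\begin{table}[ht]
\centering
\caption{Timing capacity and critical payload rate, in bit/s (rounded).}\label{tab}
\begin{tabular}{@{}lccc@{}}
\toprule
Delay law & Mean delay (s) & $C$ & $R^\star$\\
\midrule
$\mathcal U[0,0.5\,\mathrm s]$ & $0.25$ & $1.07$ to $1.46$ & $0$\\
$\mathcal U[0,5\,\mathrm s]$ & $2.5$ & $0.0146$ to $0.0151$ & $0$\\
$\mathcal U[0,10\,\mathrm s]$ & $5$ & $0.0037$ to $0.0038$ & $0.0075$ to $0.0076$\\
Constant, $5$\,s & $5$ & $\infty$ & $0$\\
Any bounded law, with $\tau_m=\tau_s$ & any & $0$ & $0.0113$\\
\bottomrule
\end{tabular}
\end{table}

The first row of Table~\ref{tab} is the delay law for which the zero-order-hold scheme simulated by \citet{Aguilera2026} amplifies disturbances. With coding, any positive payload rate gives string stability in the sense of Definition~\ref{def:ss}. The third and fourth rows have the same mean delay but different critical rates, because a constant delay preserves all timing information. In the third row, no triggering rule gives string stability with empty packets.

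\section{Conclusion}

For CACC with a fixed radar loop and acknowledged links with bounded i.i.d.\ delays, the critical payload rate for expected $\Ltwo$ string stability is the string entropy minus the timing capacity, or zero if that difference is negative. The same two quantities give the optimal growth factor below the threshold. Under disturbances and measurement noise, any average rate above the string entropy suffices. It remains open whether the full timing capacity can be used under noise or with packets of fixed size, and what rate is needed for pairwise gain one.

\appendix

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:lower}

The claim is trivial if $C=\infty$, so assume $C<\infty$. Let $\mu_w$ be the law of $w+V$. We first need two preliminary results. The first is a version with costs of the minimax formula for capacity \citep{Kemperman1974}.

\begin{lemma}\label{lem:dual}
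There is a probability measure $q$ with $\KL(\mu_w\|q)\le C(w+\E V)$ for all $w\in[\tau_m,\tau_s]$.
\end{lemma}
\begin{proof}
For a finitely supported law $\pp$ of $W$, let $q_\pp$ be the law of $W+V$, and put
\[
J(\pp):=I(W;W+V)-C(\E W+\E V)\le0 .
\]
Since $\E W+\E V$ is bounded, there are $\pp_n$ with $J(\pp_n)\to0$. For $0<t<1$ and $\bar q=(1-t)q_\pp+tq_{\pp'}$, the chain rule gives
\[
0\ge J\bigl((1-t)\pp+t\pp'\bigr)=(1-t)\bigl[J(\pp)+\KL(q_\pp\|\bar q)\bigr]+t\bigl[J(\pp')+\KL(q_{\pp'}\|\bar q)\bigr].
\]
Take $t=1/2$, $\pp=\pp_n$ and $\pp'=\pp_{n'}$. By Pinsker's inequality, $q_{\pp_n}$ is Cauchy in total variation. Let $q$ be its limit. Now take $\pp=\pp_n$ and let $\pp'$ be the point mass at $w$. Then
\[
\KL\bigl(\mu_w\,\|\,(1-t)q_{\pp_n}+t\mu_w\bigr)\le C(w+\E V)-\tfrac{1-t}{t}J(\pp_n).
\]
Let $n\to\infty$ and then $t\to0$, using lower semicontinuity of relative entropy.
\end{proof}

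\begin{lemma}\label{lem:info}
Let $\chi_0$ be a function of a random element $X$ independent of the delays. Let $Y$ collect the reception times and payloads on links $1,\dots,N$ up to time $T$, and let $K=\lfloor T/\tau_m\rfloor$. Then
\[
I(X;Y)\le NC(T+\bar v)+N\log(K+1)+\sum_{i=1}^N\E L_i(T).
\]
\end{lemma}
\begin{proof}
Each link sends at most $K$ packets by time $T$. Define an $N\times K$ array $D$ as follows. If packet $(i,k)$ is sent by time $T$, put $D_{i,k}=W_{i,k}+V_{i,k}$. Otherwise let $D_{i,k}$ be an independent sample from $q$.

Fix $X=x$. Reveal the entries of the sent packets in order of transmission, and then the others in lexicographic order. By Assumption~\ref{ass:protocol}(a), the position of the next entry is a function of the entries already revealed. Its conditional law is $\mu_{W_{i,k}}$ for a sent packet, and $q$ otherwise. Extend this revealing rule arbitrarily to histories that cannot occur. Under the product law $q^{\otimes NK}$, the same rule reveals i.i.d.\ entries with law $q$. The chain rule and Lemma~\ref{lem:dual} therefore give, with expectations conditional on $X=x$,
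\begin{align*}
\KL\bigl(\mathrm{law}(D\mid X=x)\,\|\,q^{\otimes NK}\bigr)&=\E\sum_{\rm sent}\KL(\mu_{W_{i,k}}\|q)\\
&\le C\,\E\sum_{\rm sent}(W_{i,k}+V_{i,k})\le NC(T+\bar v).
\end{align*}
Here we used that $V_{i,k}$ is independent of the event that packet $(i,k)$ is sent by time $T$. Hence $I(X;D)\le NC(T+\bar v)$.

The numbers of packets received by time $T$ have joint entropy at most $N\log(K+1)$. Together with $D$, they determine the reception times. Given those times, the concatenated payloads received on link $i$ range over a prefix-free set and can be parsed uniquely, by Assumption~\ref{ass:protocol}(b). By Kraft's inequality, their conditional entropy is at most $\E L_i(T)$. Adding the three contributions proves the claim.
\end{proof}

Fix $N$ and $\lambda$, and assume $\theta_N<\infty$. Below, $c$ denotes constants that depend only on $G$ and $\lambda$. Terms written $o(T)$ may depend on $N$.

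\emph{Step 1 (A random driver).} Choose $\delta>0$ with $\Omega_1\subset(-\pi/\delta,\pi/\delta)$. Let $\chi_0=X_k$ on $[k\delta,(k+1)\delta)$, where the $X_k$ are i.i.d.\ uniform on $[-1,1]$. We use horizons $T=n\delta$.

Fix $\varepsilon>0$. The rate bound holds for every value of $X=(X_k)_{k\ge0}$. Hence, for some $T_0$, the event
\[
\Bigl\{\textstyle\sum_{i\le N}\E[L_i(T)\mid X]\le N(R+\varepsilon)T\ \text{ for all }T=n\delta\ge T_0\Bigr\}
\]
has probability at least $1/2$. From now on, condition $X$ on this event. It remains independent of the delays, so Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:Iupper}
I(X;Y)\le N(R+C+\varepsilon)T+o(T).
\end{equation}
The density of $X^n=(X_0,\dots,X_{n-1})$ is at most $2\cdot2^{-n}$ on the cube $[-1,1]^n$. The standard Gaussian density is at least $(2\pi e)^{-n/2}$ there. Thus the density of $X^n$ is at most $2\cdot3^n$ times the standard Gaussian density.

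\emph{Step 2 (Volume expansion).} Let $\omega_r=2\pi r/T$. Let $\mathcal E\subset\Ltwo[0,T]$ be spanned by $\cos\omega_rt$ and $\sin\omega_rt$ for those $r\ge1$ with $\omega_r\in\Omega_\lambda$. Its dimension is $\nu=|\Omega_\lambda|T/2\pi+O(1)$.

On $[0,T]$, the signal $G^N\chi_0$ is the sum of two terms. The first is the steady-state response to the $T$-periodic extension of $\chi_0|_{[0,T]}$. The second is a free response of $G^N$, which lies in a fixed subspace $\mathcal V$ of dimension at most $4N$.

Let $A:\R^n\to\mathcal E$ map $X^n$ to the projection of the first term onto $\mathcal E$. The relevant indices satisfy $r<n/2$. The normalized Fourier coefficient of $\chi_0$ at $\omega_r$ is the unitary discrete Fourier coefficient of $X^n$ times a factor of modulus
\[
\sqrt\delta\,\frac{\sin(\omega_r\delta/2)}{\omega_r\delta/2}\in\Bigl[\tfrac2\pi\sqrt\delta,\sqrt\delta\Bigr].
\]
So the singular values of $A$ are these moduli times $|G(\jj\omega_r)|^N$, each occurring twice.

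Let $\Pi$ be the orthogonal projection onto $\mathcal E'=\mathcal E\cap\mathcal V^\perp$, whose dimension $\nu'$ is at least $\nu-4N$. Put $Z:=\Pi G^N\chi_0=\Pi AX^n$. For standard Gaussian $X^n$, the covariance $\Sigma$ of $Z$ would be the compression of $AA^\top$ to $\mathcal E'$. By eigenvalue interlacing,
\[
\det\Sigma\ge\det(AA^\top)\big/\max\{1,\delta\|G\|_\infty^{2N}\}^{4N}.
\]
By Step 1, the actual density of $Z$ is at most $2\cdot3^n(2\pi)^{-\nu'/2}(\det\Sigma)^{-1/2}$. Passing from Riemann sums to integrals,
\begin{equation}\label{eq:hZ}
\mathsf h(Z)\ge\frac{NT}{2\pi}\int_{\Omega_\lambda}\log|G(\jj\omega)|\,d\omega-cT-o(T).
\end{equation}

\emph{Step 3 (Conclusion).} By \eqref{eq:string},
\[
\chi_N=G^N\chi_0+S\sum_{j=1}^NG^{N-j}f_j .
\]
By Assumption~\ref{ass:protocol}(c), $\Pi\chi_N-Z$ is a function of $Y$. Also $\E\|\Pi\chi_N\|_T^2\le\theta_N^2T$. The Gaussian maximum entropy bound gives
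\[
\mathsf h(Z\mid Y)\le\mathsf h(\Pi\chi_N)\le\frac{\nu'}2\log\frac{2\pi e\,\theta_N^2T}{\nu'}\le\frac{|\Omega_\lambda|T}{2\pi}\log\theta_N+cT+o(T).
\]
Combine this with \eqref{eq:Iupper}, \eqref{eq:hZ} and $I(X;Y)\ge\mathsf h(Z)-\mathsf h(Z\mid Y)$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$. We obtain
\[
N(R+C)\ge NH_\lambda-\frac{|\Omega_\lambda|}{2\pi}\log\frac{\theta_N}{\lambda^N}-c ,
\]
which is \eqref{eq:lower}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(ii) and (iii)}\label{app:upper}

Time is divided into blocks $I_k=[k\ell,(k+1)\ell)$. The first lemma turns a link into an error-free channel with a delay of one block.

\begin{lemma}\label{lem:transport}
Let $R',\varepsilon>0$. The following holds for all large $\ell$. Suppose that at time $(k-1)\ell$ the sender knows a word of $\lceil R'\ell\rceil$ bits and a second word from a prefix-free set known to the receiver. Then both can be delivered without error by time $k\ell$, for every realization of the delays. The expected payload is at most $((R'-C)^++\varepsilon)\ell$ plus the length of the second word.
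\end{lemma}
\begin{proof}
Consecutive receptions are at most $\bar D=\tau_s+\bar v$ apart. Let $t^*$ be the first reception time not earlier than $k\ell-2\bar D$. The next packet arrives by time $k\ell$. It will be the only packet of this period with a payload.

Choose $C'\in[0,R']$ with $R'-C'\le(R'-C)^++\varepsilon/2$, and with $C'=0$ or $C'<C$. If $C'=0$, put both words in that packet. Otherwise, there are a finitely supported $W$, a finite quantizer $Q$ and $\gamma>0$ such that
\[
(1-\gamma)\,I\bigl(W;Q(W+V)\bigr)>C'(\E W+\E V).
\]
Let $n=\lfloor(1-\gamma)\ell/(\E W+\E V)\rfloor$. We use the coding theorem for discrete memoryless channels: at any rate below the mutual information of an input law, there are codes whose codeword types converge to that law and whose maximal error probability tends to zero \citep[Ch.~6]{Csiszar2011}. It gives $2^{\lfloor C'\ell\rfloor}$ codewords of $n$ waiting times each.

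Starting at the first reception after $(k-1)\ell$, the sender uses the codeword indexed by the first $\lfloor C'\ell\rfloor$ bits, and abandons it if $t^*$ comes first. All other waiting times equal $\tau_s$. By the law of large numbers, the codeword is completed by $t^*$ and decoded correctly with probability $1-o(1)$, uniformly over the messages. The acknowledgments tell the sender whether this has happened.

The payload consists of a flag indicating success, then the remaining bits after a success or the whole first word after a failure, and then the second word. Apart from the second word, its expected length is $(R'-C')\ell+o(\ell)$.
\end{proof}

The second lemma is a source code whose error is proportional to the input. It combines a covering of ellipsoids \citep[cf.][]{Dumer2004} with an adaptive scale \citep[cf.][]{Brockett2000}. We use the following consequence of \citet{Rogers1963}: for an absolute constant $c$, every ball of radius $\rho>1$ in $\R^\nu$ can be covered by at most $c\,\nu^{5/2}\rho^\nu$ unit balls.

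\begin{lemma}\label{lem:coder}
Let $\Phi$ be a real rational row vector such that $s\Phi$ is proper and stable. Let $\lambda>0$ and $R'>H_\lambda(\Phi)$. There is $J$ such that, for all large $\ell$, the signal $x=\Phi\xi$ can be coded as follows.
\begin{enumerate}
\item[(a)] Message $k$ depends only on $\xi|_{[0,(k+1)\ell]}$. Messages $0,\dots,k$ determine a reconstruction $\hat x$ on $I_k$.
\item[(b)] $\|x-\hat x\|_{k\ell}\le\lambda\|\xi\|_{k\ell}$ for all $k$ and all locally square integrable $\xi$.
\item[(c)] Each message consists of $\lceil R'\ell\rceil$ bits and a word from a prefix-free set determined by the earlier messages. If $\|\xi\|_T$ grows at most polynomially, the first $k$ of these words have total length at most $Jk+o(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\lambda'<\lambda$ with $H_{\lambda'}(\Phi)<R'$, and a small $\varepsilon>0$ to be fixed at the end. Constants may depend on $\Phi$, $\lambda'$ and $\varepsilon$, but not on $\ell$. Write $\|\cdot\|_{I_k}$ for the norm of $\Ltwo(I_k)$.

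\emph{The scale.} Put $\sigma_{-1}=0$, and $\sigma_k=0$ as long as $\xi$ vanishes on $[0,(k+1)\ell]$. On such blocks let $\hat x=0$. Afterwards, let $\sigma_k=(1+\varepsilon)^{n_k}$ be the least integer power of $1+\varepsilon$ that is at least $\max\{\|\xi\|_{I_k},\varepsilon\sigma_{k-1}\}$. Summing $\sigma_k^2\le(1+\varepsilon)^2(\|\xi\|_{I_k}^2+\varepsilon^2\sigma_{k-1}^2)$ gives
\begin{equation}\label{eq:scale}
\sum_{j<k}\sigma_j^2\le\frac{(1+\varepsilon)^2}{1-\varepsilon^2(1+\varepsilon)^2}\,\|\xi\|_{k\ell}^2 .
\end{equation}
Until the scale becomes positive, one bit per block says whether it is zero. The first $n_k$ is sent with a prefix-free code for the integers. After that, $n_k-n_{k-1}\ge-J_0$ with $J_0=\lceil\log(1/\varepsilon)/\log(1+\varepsilon)\rceil$, and we send $n_k-n_{k-1}+J_0$ in unary. The lengths telescope. Under polynomial growth, \eqref{eq:scale} gives $n_k\le O(\log k)$. This proves the length bound in (c) with $J=J_0+1$.

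It remains to code block $k$ with $\lceil R'\ell\rceil$ bits so that
\begin{equation}\label{eq:block}
\|x-\hat x\|_{I_k}\le(\lambda'+2\varepsilon)\sigma_k .
\end{equation}
For small $\varepsilon$, \eqref{eq:scale} and \eqref{eq:block} imply (b). We argue by induction on $k$.

\emph{Removing the block boundary.} Let $\xi_r$ be the normalized Fourier coefficients of $\xi|_{I_k}$ at $\omega_r=2\pi r/\ell$. Let $x^\circ$ be the function on $I_k$ with mean zero and coefficients $\Phi(\jj\omega_r)\xi_r$ for $r\ne0$. Since $|\Phi(\jj\omega)|\le c/|\omega|$, we have $\|x^\circ\|_{I_k}\le c\ell\sigma_k$.

Take a stable realization of $s\Phi$, whose output is $\dot x$. On $I_k$, the derivative of $x-x^\circ$ is a constant plus a free response of this realization. So $x-x^\circ$ lies in a known space $\mathcal V$ that contains the constants and has dimension bounded independently of $\ell$.

Let $\zeta_k$ be the state of the realization at time $k\ell$. For large $\ell$,
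\[
|\zeta_{k+1}|\le\tfrac\varepsilon2|\zeta_k|+c_1\|\xi\|_{I_k},
\]
and induction gives $|\zeta_{k+1}|\le2c_1\sigma_k$. As $\sigma_{k-1}\le\sigma_k/\varepsilon$, the $\Ltwo$ norm of $\dot x$ on $I_{k-1}\cup I_k$ is at most $c\sigma_k$.

Let $\bar x$ be the mean of $\hat x$ on $I_{k-1}$, with $\bar x=0$ for $k=0$. The decoder knows $\bar x$. The bound on $\dot x$ and \eqref{eq:block} for block $k-1$ give $|x-\bar x|\le c\sqrt\ell\,\sigma_k$ on $I_k$. Thus $x-x^\circ-\bar x$ is an element of $\mathcal V$ of norm at most $c\ell\sigma_k$. It can be described to within $\varepsilon\sigma_k$ by $O(\log\ell)$ bits.

\emph{Coding $x^\circ$.} Normalize $\sigma_k=1$. Replace by zero the coefficients with $|\Phi(\jj\omega_r)|\le\lambda'$. There are at most $c_0\ell$ other indices, with $c_0$ independent of $\varepsilon$. Split them into $O(\log\ell)$ groups
\[
\mathcal G_g=\bigl\{r\ne0:\lambda'(1+\varepsilon)^{g-1}<|\Phi(\jj\omega_r)|\le\lambda'(1+\varepsilon)^g\bigr\},\qquad g\ge1 .
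\]
For each group, send the norm of $(\xi_r)_{r\in\mathcal G_g}$, rounded up to a multiple $\beta_g$ of $1/\ell$. The corresponding part of $x^\circ$ lies in a ball of radius $\lambda'(1+\varepsilon)^g\beta_g$ and real dimension $\nu_g=\#\mathcal G_g$. By Rogers' bound, it can be described to within $\lambda'\beta_g$ by $\nu_g\,g\log(1+\varepsilon)+O(\log\ell)$ bits.

The groups and the discarded modes are mutually orthogonal, and $\sum_r|\xi_r|^2\le1$. So the total squared error is at most $\lambda'^2(1+o(1))$, and \eqref{eq:block} follows for large $\ell$. The total number of bits is at most
\[
\sum_{r\ne0}\log^+\frac{|\Phi(\jj\omega_r)|}{\lambda'}+c_0\ell\log(1+\varepsilon)+O(\log^2\ell)=\ell\bigl(H_{\lambda'}(\Phi)+c_0\log(1+\varepsilon)+o(1)\bigr).
\]
The Riemann sum converges because its integrand has compact support, is continuous away from zero, and is at most $c+\log^+(1/|\omega|)$. For small $\varepsilon$ and large $\ell$, the total is below $R'\ell$.
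\end{proof}

We now construct the protocol. It will be causal in $\chi_0$. Setting $\chi_0=0$ after time $T$ therefore reduces all the gain estimates to the case $\chi_0\in\Ltwo[0,\infty)$.

\emph{Step 1 (Deviation from perfect communication).} Define
\begin{equation}\label{eq:z}
z_0=0,\qquad z_i=Gz_{i-1}+f_i-\Gamma^i\chi_0 .
\end{equation}
Since $\Gamma-G=\Gamma S$, induction in \eqref{eq:string} gives
\begin{equation}\label{eq:dev}
\chi_i=\Gamma^i\chi_0+Sz_i,\qquad e_i=\Delta^{-1}(\Gamma z_{i-1}-z_i).
\end{equation}
Put $w:=\Lambda\chi_0$. The function $S_1:=S/\Lambda$ is proper and stable. Let $\varepsilon_0:=0.4/\|S_1\|_\infty$. We claim that, for $i\ge1$,
\begin{equation}\label{eq:gainone}
\|z\|\le\varepsilon_0\|w\|\quad\Longrightarrow\quad\|\Gamma^i\chi_0+Sz\|\le\|\chi_0\| .
\end{equation}
Indeed, $|\Gamma|^2+|\Lambda|^2=1$ on the imaginary axis, so $\|\Gamma^i\chi_0\|^2\le\|\chi_0\|^2-\|w\|^2$. By Parseval's identity, $|\langle\Gamma^i\chi_0,\Lambda S_1z\rangle|\le0.4\|w\|^2$. Finally $\|Sz\|^2\le0.16\|w\|^2$, and $2\cdot0.4+0.16<1$.

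It thus suffices, for any prescribed $\varepsilon_1>0$, to achieve
\begin{equation}\label{eq:goal}
\|z_i\|\le\rho_i\|w\|,\qquad\sup_i\rho_i<\infty,\qquad\limsup_{i\to\infty}\rho_i\le\varepsilon_1 ,
\end{equation}
with $\rho_i$ independent of $\chi_0$. For $\varepsilon_1$ small enough, \eqref{eq:dev}--\eqref{eq:goal} and $\|w\|\le\|\chi_0\|$ give \eqref{eq:all} and \eqref{eq:far}.

\emph{Step 2 (Choice of parameters).} Choose $R'>H$ with $(R'-C)^+<R$. Then choose $\lambda<1$ with $H_\lambda<R'$, and $\eta>0$ with $\eta\lambda/(1-\lambda)\le\varepsilon_1$. Let
\begin{equation}\label{eq:Phi}
\Phi:=\Bigl[\,G,\quad\kappa\Gamma,\quad\frac{\Gamma^n}{\eta hs}\,\Bigr].
\end{equation}
Then $s\Phi$ is proper and stable. By dominated convergence, $H_\lambda(\Phi)\to H_\lambda$ as $\kappa\to0$ and $n\to\infty$. Fix $\kappa>0$ and $n$ with $H_\lambda(\Phi)<R'$. Finally, fix $\ell$ so large that Lemmas~\ref{lem:transport} and~\ref{lem:coder} apply with $(R'-C)^++\varepsilon+J/\ell\le R$, where $\varepsilon$ is the tolerance in Lemma~\ref{lem:transport}.

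\emph{Step 3 (Making room for the delay).} A message used on $I_k$ must be chosen at time $(k-1)\ell$. We therefore separate off the effect of the last $2\ell$ seconds of the leader's input.

Identify stable transfer functions with their impulse responses, viewed as signed measures on $[0,\infty)$. Products are then convolutions. The norm $|M|_*:=\int(1+t)\,|M|(dt)$ is submultiplicative. Call $M$ \emph{delayed} if it vanishes on $[0,2\ell)$. With $\delta_{2\ell}$ the unit mass at $2\ell$, define
\[
M^\flat:=M|_{[0,2\ell)}-M([0,2\ell))\,\delta_{2\ell}.
\]
Then $M^\flat$ has total mass zero, $M-M^\flat$ is delayed, and $|M^\flat|_*\le2(1+2\ell)\,|M|([0,2\ell))$.

If $M$ has total mass zero, then $M=\Lambda M'$, where $M':=M+h^{-1}M([0,t])\,dt$. Since $M([0,t])=-M((t,\infty))$, the total variation of $M'$ is at most $(1+1/h)|M|_*$. If $M$ is delayed, so is $M'$.

Let $M_0=0$ and $M_i=GM_{i-1}+\Gamma^{i-1}$. By \eqref{eq:z},
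\begin{equation}\label{eq:zsum}
M_i=\sum_{j=1}^iG^{i-j}\Gamma^{j-1},\qquad z_i=\sum_{j=1}^iG^{i-j}f_j-\Gamma M_i\chi_0 .
\end{equation}
Choose $\gamma>0$ so large that $\int e^{-\gamma t}|G|(dt)$ and $\int e^{-\gamma t}\,\Gamma(dt)$ are at most $1/2$. Then
\[
|M_i|([0,2\ell))\le e^{2\gamma\ell}\,i\,2^{1-i},\qquad\Gamma^i([0,2\ell))\le e^{2\gamma\ell}2^{-i}.
\]
Hence
\begin{equation}\label{eq:heads}
|M_i^\flat|_*\to0\quad\text{and}\quad|(\Gamma^i)^\flat|_*\to0\qquad\text{as }i\to\infty .
\end{equation}

Put $y_i:=z_i+\Gamma M_i^\flat\chi_0$. Then $y_0=0$ and
\[
y_i=Gy_{i-1}+f_i-\Gamma p_i\chi_0,\qquad p_i:=\Gamma^{i-1}+GM_{i-1}^\flat-M_i^\flat .
\]
The measure $p_i$ has mass one. It is delayed, because $p_i=(M_i-M_i^\flat)-G(M_{i-1}-M_{i-1}^\flat)$. With $i'=(i-1-n)^+$, let
\[
\pi_i:=\Gamma^{i'}-(\Gamma^{i'})^\flat,\qquad b_i:=p_i-\Gamma^n\pi_i .
\]
Then $\pi_i$ is a delayed probability measure, and $b_i$ is delayed with mass zero. For $i>n$,
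\[
b_i=GM_{i-1}^\flat-M_i^\flat+\Gamma^n(\Gamma^{i'})^\flat .
\]
By \eqref{eq:heads}, the total variation $\beta_i$ of $b_i'$ tends to zero. Since $\Gamma^{n+1}=\Lambda\Gamma^n/(hs)$, we arrive at
\begin{equation}\label{eq:y}
y_i=\Phi\xi_i+f_i,\qquad\xi_i:=\bigl(y_{i-1},\ -\kappa^{-1}b_i'w,\ -\eta\pi_iw\bigr)^\top .
\end{equation}

\emph{Step 4 (The feedforward signals).} Apply Lemma~\ref{lem:coder} to $x_i=\Phi\xi_i$, and set $f_i:=-\hat x_i$. By \eqref{eq:y} and Lemma~\ref{lem:coder}(b),
\begin{equation}\label{eq:contract}
\|y_i\|\le\lambda\|y_{i-1}\|+\lambda(\beta_i/\kappa+\eta)\|w\| .
\end{equation}
Thus the gains from $w$ to $y_i$ are bounded, with upper limit at most $\eta\lambda/(1-\lambda)\le\varepsilon_1$. Also $z_i-y_i=-\Gamma(M_i^\flat)'w$, and the gain of this term tends to zero by \eqref{eq:heads}. This proves \eqref{eq:goal}.

\emph{Step 5 (Causality, locality and rate).} We claim that $\xi_i$, $f_i$ and $y_i$ on $[0,(k+1)\ell)$, and messages $0,\dots,k$ of link $i$, depend only on $\chi_0|_{[0,(k-1)\ell]}$. This follows by induction on $i$ from \eqref{eq:y} and Lemma~\ref{lem:coder}(a), since $b_i'$ and $\pi_i$ are delayed. In particular, these signals vanish on $[0,2\ell)$, and messages $0$ and $1$ need not be sent. Message $k\ge2$ is determined at time $(k-1)\ell$, and Lemma~\ref{lem:transport} delivers it by time $k\ell$. No vehicle signal then depends on the delays.

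Next, vehicle $i-1$ can recover $\chi_0$ from its own signal. We have
\[
G^{i-1}\chi_0=\chi_{i-1}-S\sum_{j<i}G^{i-1-j}f_j .
\]
Suppose that the vehicle knows $\chi_0$ on $[0,k\ell]$. By the claim, it can compute all $f_j$, $j<i$, on $[0,(k+1)\ell]$. At time $(k+1)\ell$ it therefore knows $G^{i-1}\chi_0$ on that interval. A nonzero rational transfer function is injective on $\Ltwo[0,T]$, so it also knows $\chi_0$ there. By induction on $k$, the protocol is local.

Finally, the claim and \eqref{eq:contract} give $\|\xi_i\|_{k\ell}\le c_i\|\chi_0\|_{k\ell}$ for a constant $c_i$. If $\|\chi_0\|_T$ grows at most polynomially, and in particular if $\chi_0$ is bounded, Lemma~\ref{lem:coder}(c) applies. By Step 2, every link has payload rate at most $R$. This proves (ii).

For (iii), let vehicle $jm$ act as the leader of the next $m$ vehicles. By \eqref{eq:far} with $i=m$, we have $\|\chi_{jm}\|_T\le\|\chi_{(j-1)m}\|_T\le\|\chi_0\|_T$. So \eqref{eq:all} and the rate bound hold in every group. Parts (i) and (ii) together give \eqref{eq:Rstar}.\hfill$\blacksquare$

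\section{Proofs of Corollary~\ref{cor:growth} and Theorem~\ref{thm:robust}}\label{app:rest}

\emph{Proof of Corollary~\ref{cor:growth}.} If $1\le\lambda<\lambda^\star$, then $H_\lambda>R+C$, and \eqref{eq:lower} gives $\theta_N\ge c_\lambda\lambda^N$. So every growth factor is at least $\lambda^\star$.

Now let $\lambda>\lambda^\star$. The function $\lambda\mapsto H_\lambda$ is strictly decreasing where it is positive, and $R>0$. Hence $(H_\lambda-C)^+<R$. Repeat Steps 2--5 of Appendix~\ref{app:upper} with this $\lambda$, with $\eta=1$, and with $R'>H_\lambda$ such that $(R'-C)^+<R$. Inequality \eqref{eq:contract} gives $\|y_i\|\le c\lambda^i\|w\|$. By \eqref{eq:dev}, $\theta_N\le c'\lambda^N$.\hfill$\blacksquare$

\medskip
\emph{Proof of Theorem~\ref{thm:robust}.} Carry out the construction of Appendix~\ref{app:upper} with $C$ replaced by $0$, so that all messages travel in payloads. Choose $\varepsilon_1<\varepsilon_0/2$, and then $m\ge2$ with $\rho_m\le\varepsilon_0/2$ in \eqref{eq:goal}. We describe the first group of $m$ followers. By causality we may assume that all exogenous signals lie in $\Ltwo[0,\infty)$. Put $\vartheta:=\sum_{j\le m}(\|d_j\|+\|\tilde d_j\|)$, and write $O(\vartheta)$ for a signal whose norm is at most a constant times $\vartheta$.

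\emph{Step 1 (One sender simulates the group).} Set $f_1=\dots=f_{m-1}=0$. The sender on link $m$ then measures $G^{m-1}\chi_0+O(\vartheta)$. Let $F:=(1+\tau_fs)^{-3(m-1)}$ with $\tau_f>0$. The filter $FG^{-(m-1)}$ is proper and stable. Applying it to the measurement gives
\[
\tilde\chi=F\chi_0+O(\vartheta).
\]
The sender computes the messages of all $m$ links of the construction for the leader input $\tilde\chi$, and sends them together. The payload rate is at most $mR$.

Let $\tilde f_j$ and $\tilde z_j$ be the signals of this simulated platoon. The receiver decodes $\tilde f_1,\dots,\tilde f_m$ and applies
\[
f_m:=\sum_{j=1}^mG^{m-j}\tilde f_j=\tilde z_m+\Gamma M_m\tilde\chi ,
\]
where the equality is \eqref{eq:zsum}.

\emph{Step 2 (Gain of the group).} Since $S\Gamma M_m=(\Gamma-G)M_m=\Gamma^m-G^m$, equation \eqref{eq:noisy} gives
\[
\chi_m=\Gamma^m\chi_0+Sz+O(\vartheta),\qquad z:=\tilde z_m+\Gamma M_m(F-1)\chi_0 .
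\]
On the imaginary axis, $|F|\le1$ and $|\Gamma(F-1)|\le(3m\tau_f/h)|\Lambda|$. Choose $\tau_f$ with $3m\tau_f\|M_m\|_\infty/h\le\varepsilon_0/2$. As $\|\tilde z_m\|\le\frac{\varepsilon_0}2\|\Lambda\tilde\chi\|$, we get
\[
\|z\|\le\varepsilon_0\|\Lambda\chi_0\|+c\vartheta .
\]
Split $z$ into two scalar multiples of itself, with norms at most $\varepsilon_0\|\Lambda\chi_0\|$ and $c\vartheta$. Applying \eqref{eq:gainone} to the first gives
\begin{equation}\label{eq:group}
\|\chi_m\|\le\|\chi_0\|+c'\vartheta .
\end{equation}

\emph{Step 3 (Conclusion).} Use the same protocol in every group. Iterating \eqref{eq:group} proves \eqref{eq:iss} when $m$ divides $i$. Every other vehicle is separated from such a vehicle, or from the leader, by fewer than $m$ stages with zero feedforward. This proves \eqref{eq:iss} for all $i$ after enlarging $\theta$. For bounded exogenous signals, \eqref{eq:iss} also shows that the input of each group has polynomially growing energy. Hence the rate bound holds in every group.\hfill$\blacksquare$

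\end{document}
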